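# On Monotone Perturbations of Subdifferentials

Claude

*Autonomous unpublished manuscript*

Let $p$ be a proper, convex and lower semicontinuous functional on an arbitrary real Banach space, and let $T$ be a monotone operator with $\operatorname{dom}p\subset\operatorname{dom}T$. It is shown that the operator of the variational inequality given by $p$ and $T$ is maximal monotone of type (FPV). If, on $\operatorname{dom}p$, the operator $T$ is radially continuous and has convex, weak* compact values, then this operator equals $\partial p+T$. The resulting sum theorem needs no interior points, no closed domains and no local boundedness. Maximality persists when a maximal monotone operator $B$ with $\operatorname{dom}p\cap\operatorname{int}\operatorname{dom}B\neq\varnothing$ is added.

Keywords: Maximal monotone operators, nonreflexive sum theorem, subdifferential, hemicontinuity, forms, type (FPV)

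2020 Mathematics Subject Classification: 47H05, 49J40

## 1. Introduction

Let $E$ be a real Banach space with dual $E'$, and let $\Gamma(E)$ be the set of proper, convex and lower semicontinuous functionals on $E$. The subdifferential of every $p\in\Gamma(E)$ is maximal monotone. We ask whether it remains so after adding a monotone operator $T\colon E\to\mathfrak P(E')$ which has values wherever $p$ is finite. Groh studied this question by means of the *form* of $T$,

$$h(x,d):=\sup_{g\in Tx}\langle g,d\rangle .$$

Extending a theorem of Taa [8] for single-valued operators, he obtained the following result.

**Theorem 1.1 (Groh [6, Theorems 1.6 and 3.4]).** *Let $p\in\Gamma(E)$ have closed $\operatorname{dom}\partial p$, and put $D:=\operatorname{cl}\operatorname{dom}p$. Then $\partial p+T$ is maximal monotone in each of these cases:*

- *$T$ is maximal monotone and $D\subset\operatorname{int}\operatorname{dom}T$.*
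- *$T$ is monotone with convex, weak\* compact values, $D\subset\operatorname{dom}T$, and $T$ is norm-weak\* upper semicontinuous on the segments of $D$.*

The first case has since been superseded. Yao [11, Corollary 3.4] proved that $\partial p+B$ is maximal monotone whenever $B$ is maximal monotone and $\operatorname{dom}\partial p\cap\operatorname{int}\operatorname{dom}B\ne\varnothing$. More generally, this constraint qualification reduces the sum problem to normal cones.

**Theorem 1.2 (Verona and Verona [9]; compare Yao [11, Theorem 3.2]).** *Let $A$ be maximal monotone, and suppose that $A+N_K$ is maximal monotone for each closed convex $K$ with $\operatorname{dom}A\cap\operatorname{int}K\neq\varnothing$. Then $A+B$ is maximal monotone for each maximal monotone $B$ with $\operatorname{dom}A\cap\operatorname{int}\operatorname{dom}B\neq\varnothing$.*

Some assumption on $A$ is needed, since Yang [10] has recently disproved Rockafellar's sum conjecture; see also Boţ [2].

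These positive results rely on the local boundedness of $B$ in the interior of its domain. They do not cover the second case of Theorem 1.1, where $T$ need not be locally bounded. In that case the closedness of $\operatorname{dom}\partial p$ is a severe restriction, for it says that $p$ has a subgradient at every point of $\operatorname{cl}\operatorname{dom}p$. We remove this restriction, and we require $T$ to have values only on $\operatorname{dom}p$.

Call $T$ *radially continuous* on a convex set $C\subset\operatorname{dom}T$ if

$$\lim_{t\downarrow0}h(x+t(y-x),y-x)=h(x,y-x)\quad\text{for all }x,y\in C.$$

For monotone $T$ this follows from norm-weak* upper semicontinuity on the segments of $C$. Recall also that a maximal monotone operator $A$ is of *type (FPV)* if, for each open convex $U$ meeting $\operatorname{dom}A$, every pair in $U\times E'$ that is monotonically related to $\operatorname{gra}A\cap(U\times E')$ lies in $\operatorname{gra}A$.

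**Theorem 1.3.** *Let $p\in\Gamma(E)$, and let $T$ be monotone with $\operatorname{dom}p\subset\operatorname{dom}T$. Suppose that $T$ is radially continuous on $\operatorname{dom}p$ and has convex, weak\* compact values there.*

(i) *The operator $\partial p+T$ is maximal monotone of type (FPV).*

(ii) *If $B$ is maximal monotone and $\operatorname{dom}p\cap\operatorname{int}\operatorname{dom}B\neq\varnothing$, then $\partial p+T+B$ is maximal monotone.*

This contains both cases of Theorem 1.1, Rockafellar's theorem on normal cones and hemicontinuous operators [7, Theorem 3], and, for $T=0$, Yao's theorem on $\partial p+B$. Corollary 3.4 shows that radial continuity is exactly the right condition for operators with convex, weak* compact values.

We deduce Theorem 1.3 from a statement without any continuity or compactness assumption. For $x\in\operatorname{dom}p$ set

$$(\partial p\boxplus T)(x):=\{f\in E'\mid \langle f,y-x\rangle\le p(y)-p(x)+\langle g,y-x\rangle\ \text{ for all }y\in\operatorname{dom}p,\ g\in Ty\},\tag{1}$$

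and let this set be empty for all other $x$.

**Theorem 1.4.** *Let $p\in\Gamma(E)$, and let $T$ be any monotone operator with $\operatorname{dom}p\subset\operatorname{dom}T$.*

(i) *The operator $\partial p\boxplus T$ is a maximal monotone extension of $\partial p+T$, and it is of type (FPV). In particular, $\partial p+T$ is maximal monotone if and only if it equals $\partial p\boxplus T$.*

(ii) *If $B$ is maximal monotone and $\operatorname{dom}p\cap\operatorname{int}\operatorname{dom}B\neq\varnothing$, then $(\partial p\boxplus T)+B$ is maximal monotone.*

The substance of both theorems is part (i) in nonreflexive spaces; part (ii) combines it with Theorem 1.2. In reflexive spaces one can argue by weak compactness, as in the classical theory of variational inequalities. Related criteria for monotone bifunctions, in reflexive spaces or for bifunctions defined on the whole space, are given by Boţ and Grad [3].

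The proof has three stages. Baire's theorem, applied to the closure of a possibly nonconvex set $R$ that obstructs maximality, gives a portion of that closure on which $T$ has a bounded substitute. Ekeland's principle then gives a variational inequality for test points in $R$. Finally, a projection along rays extends this inequality to all of $\operatorname{dom}p$. Section 2 introduces the form used in the last stage, Section 3 contains the proofs, and Section 4 tests the hypotheses on examples.

We write $\mathfrak P(E')$ for the power set of $E'$, $B(x,\rho)$ for the open ball, $\delta_K$ for the indicator functional of $K\subset E$, $N_K:=\partial\delta_K$ for the normal cone, and $\sigma_M$ for the support functional of $M\subset E'$. By the *sum rule* we mean the identity $\partial(p_1+p_2)=\partial p_1+\partial p_2$. It holds for proper convex functionals, lower semicontinuous or not, if one of them is continuous at a point where both are finite [12, Theorem 2.8.7].

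## 2. The Radial Form of an Operator

In Sections 2 and 3, unless stated otherwise, $p\in\Gamma(E)$, $C:=\operatorname{dom}p$, the operator $T$ is monotone with $C\subset\operatorname{dom}T$, and $S:=\partial p\boxplus T$. A pair $(y,g)\in C\times E'$ is called *admissible* if

$$\langle g-g_z,y-z\rangle\ge0\quad\text{for all }z\in C,\ g_z\in Tz.$$

Each pair with $y\in C$ and $g\in Ty$ is admissible.

Let $x\in C$, and let $d$ belong to the convex cone $F_x:=\bigcup_{\lambda>0}\lambda(C-x)$. For small $t\ge0$ choose $g_t\in T(x+td)$. Whatever the choices, monotonicity gives $\langle g_t,d\rangle\le\langle g_{t'},d\rangle$ for $t<t'$. Hence

$$r(x,d):=\lim_{t\downarrow0}\langle g_t,d\rangle=\lim_{t\downarrow0}h(x+td,d)\tag{2}$$

exists, is finite, and is independent of the choices. We call $r$ the *radial form* of $T$ on $C$.

**Lemma 2.1.** *Let $x,y\in C$.*

(i) *The functional $r(x,\cdot)$ is sublinear on $F_x$, and $h(x,\cdot)\le r(x,\cdot)$ there.*

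(ii) *If $(y,g)$ is admissible, then $r(x,y-x)\le\langle g,y-x\rangle$.*

(iii) *We have $r(x,y-x)+r(y,x-y)\le0$.*

**Proof.** (i) Only subadditivity needs an argument. Let $d=d_1+d_2$ with $d_1,d_2\in F_x$, and let $g_t\in T(x+td)$. Fix $i\in\{1,2\}$, a small $s>0$, and $g\in T(x+sd_i)$. Monotonicity gives

$$s\langle g_t,d_i\rangle\le s\langle g,d_i\rangle+t\langle g_t-g,d\rangle .$$

The last term tends to $0$ as $t\downarrow0$. Letting first $t\downarrow0$ and then $s\downarrow0$, we find $\limsup_{t\downarrow0}\langle g_t,d_i\rangle\le r(x,d_i)$. Now add the inequalities for $i=1,2$.

(ii) and (iii) Take $m\in T(\frac{x+y}2)$. Then $r(x,y-x)\le\langle m,y-x\rangle$ and $r(y,x-y)\le\langle m,x-y\rangle$, which gives (iii). If $(y,g)$ is admissible, then $\langle m,y-x\rangle\le\langle g,y-x\rangle$, which gives (ii). □

For $x\in C$ put $P_x(y):=p(y)+r(x,y-x)$ if $y\in C$, and $P_x(y):=+\infty$ otherwise. This functional is proper and convex by Lemma 2.1.

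**Proposition 2.2.** *For every $x\in C$ we have $Sx=\partial P_x(x)$, that is,*

$$f\in Sx\iff\langle f,y-x\rangle\le p(y)-p(x)+r(x,y-x)\ \text{ for all }y\in C.\tag{3}$$

*The operator $S$ is a monotone extension of $\partial p+T$. If $K$ is closed and convex with $C\cap\operatorname{int}K\ne\varnothing$, then*

$$S+N_K=\partial(p+\delta_K)\boxplus T.$$

**Proof.** Let $f\in Sx$ and $y\in C$. Apply (1) at $x+t(y-x)$, use the convexity of $p$, divide by $t$, and let $t\downarrow0$. This gives the inequality in (3). The converse follows from Lemma 2.1 (ii).

By (3) and Lemma 2.1 (iii), $S$ is monotone. By (3) and Lemma 2.1 (i), it extends $\partial p+T$.

The radial form of $T$ on $C\cap K$ is a restriction of $r$. Thus, for $x\in C\cap K$, the first assertion and the sum rule give

$$(\partial(p+\delta_K)\boxplus T)(x)=\partial(P_x+\delta_K)(x)=Sx+N_K(x).$$

For other $x$ both sides are empty. □

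**Lemma 2.3.** *Let $x\in C$. Suppose that $M\subset Tx$ is nonempty, convex and weak\* compact, and that $r(x,y-x)\le\sigma_M(y-x)$ for all $y\in C$. Then $Sx=\partial p(x)+Tx$.*

**Proof.** The set $M$ is bounded, so $\sigma_M$ is continuous, and $\partial\sigma_M(0)=M$. By (3) and the sum rule,

$$Sx\subset\partial\big[p+\sigma_M(\cdot-x)\big](x)=\partial p(x)+M\subset\partial p(x)+Tx\subset Sx.\qquad\square$$

## 3. The Sum Theorem

After a translation, maximality has to be tested only at the pair $(0,0)$. We do not assume that $0\in C$. Let $R$ be the set of all $b\in C\setminus\{0\}$ satisfying at least one of the following conditions.

(R1) We have $tb\notin C$ for all $t\in[0,1)$.

(R2) There are $\tau>0$ with $w:=(1+\tau)b\in C$, and $g_w\in Tw$, such that $p(w)-p(b)+\tau\langle g_w,b\rangle<0$.

The first lemma provides the projection along rays.

**Lemma 3.1.** *For each $u\in C$ there is $t\in[0,1]$ such that $b:=tu$ lies in $C$ and satisfies*

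$$p(u)-p(b)+r(b,u-b)\ge0,\tag{4}$$

*and such that either $b=0$, or there are $b_j\in R\cap[0,u]$ with $b_j\to b$ and $p(b_j)\to p(b)$.*

**Proof.** We may assume $u\ne0$. The set $I:=\{t\in[0,1]\mid tu\in C\}$ is an interval containing $1$. For $t\in I$ choose $g_t\in T(tu)$. The function $\gamma(t):=\langle g_t,u\rangle$ is nondecreasing on $I$. Define

$$\pi(t):=p(tu)-\int_t^1\gamma(s)\,ds\quad(t\in I),\qquad\pi(t):=+\infty\quad(t\in[0,1]\setminus I).$$

The integral is continuous on $I$ and bounded above by $|\gamma(1)|$. As $p$ is lower semicontinuous, so is $\pi$ on $[0,1]$. Let $t$ be the least minimizer of $\pi$, and put $b:=tu$.

If $t=1$, then (4) is trivial. Otherwise, for $t<t'\le1$, convexity of $p$ gives

$$0\le\frac{\pi(t')-\pi(t)}{t'-t}\le\frac{p(u)-p(b)}{1-t}+\gamma(t').$$

Since $\gamma(t')\to r(b,u)$ as $t'\downarrow t$, we obtain (4).

Suppose $t>0$. If $t=\min I$, then $b$ satisfies (R1), and we take $b_j=b$. Otherwise, for all $t',t''\in I$ with $0<t'<t''<t$,

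$$\frac{p(t''u)-p(t'u)}{t''-t'}+\gamma(t'')\le\frac{\pi(t)-\pi(t'')}{t-t''}<0.$$

So $t'u$ satisfies (R2) with $w=t''u$. Let $t'\uparrow t$, and recall that $p$ is continuous on each segment contained in $C$. □

The next proposition is the core of the argument. We use the $\eta$-subdifferential

$$\partial_\eta p(x):=\{a\in E'\mid\langle a,y-x\rangle\le p(y)-p(x)+\eta\ \text{ for all }y\in E\}.$$

For $x\in C$, $\eta>0$ and $d\in E$ one has [12, Theorem 2.4.11]

$$\sup_{a\in\partial_\eta p(x)}\langle a,d\rangle=\inf_{\lambda>0}\frac{p(x+\lambda d)-p(x)+\eta}{\lambda}.\tag{5}$$

The renorming in Step 3 is the device from Borwein's refinement [1] of the Brøndsted–Rockafellar theorem.

**Proposition 3.2.** *If an open set $U$ meets $R$, then there are $y\in U$ and $v\in Sy$ with $\langle v,y\rangle<0$.*

**Proof.** *Step 1: Baire's theorem.* Choose $\mu\in\mathbb R$ such that $R_\mu:=\{b\in R\cap U\mid p(b)<\mu\}$ is nonempty, and put $X:=\operatorname{cl}R_\mu$. Then $p\le\mu$ on $X$, so $X\subset C\subset\operatorname{dom}T$. Hence $X$ is the union of the sets

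$$X_n:=\{y\in X\mid(y,g)\text{ is admissible for some }g\text{ with }\|g\|\le n\},\qquad n\in\mathbb N.$$

Each $X_n$ is closed. Indeed, let $y_j\to y$ in $X$, and let $(y_j,g_j)$ be admissible with $\|g_j\|\le n$. Then $(y,g)$ is admissible for any weak* cluster point $g$ of $(g_j)$.

By Baire's theorem some $X_n$ has nonempty interior relative to $X$. Since $R_\mu$ is dense in $X$, there are $y_0\in R_\mu$ and $\rho>0$ with

$$B(y_0,\rho)\subset U\setminus\{0\},\qquad X\cap B(y_0,\rho)\subset X_n .$$

*Step 2: Comparison of slopes.* We claim that, after decreasing $\rho$, there are real numbers $\alpha<\beta$ such that

$$\inf_{\lambda>0}\frac{p((1-\lambda)y_0)-p(y_0)}{\lambda}>\beta\tag{6}$$

and

$$\langle g,y\rangle\le\alpha\quad\text{for all admissible }(y,g)\text{ with }y\in B(y_0,\rho),\ \|g\|\le n.\tag{7}$$

If $y_0$ satisfies (R1), then $(1-\lambda)y_0\notin C$ for all $\lambda>0$, because $C$ is convex. We take $\alpha:=n(\|y_0\|+\rho)$ and $\beta:=\alpha+1$.

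If $y_0$ satisfies (R2) with data $\tau,w,g_w$, choose $\beta$ with

$$\langle g_w,y_0\rangle<\beta<\frac{p(y_0)-p(w)}\tau .$$

Convexity of $p$ on the line $\mathbb Ry_0$ gives (6). For $(y,g)$ as in (7) we have $\langle g_w-g,w-y\rangle\ge0$, where $w-y=\tau y_0+(y_0-y)$. Consequently

$$\langle g,y\rangle\le\langle g,y_0\rangle+n\rho\le\langle g_w,y_0\rangle+\frac{(n+\|g_w\|)\rho}{\tau}+n\rho=:\alpha,$$

and $\alpha<\beta$ if $\rho$ is small.

*Step 3: An inequality on $R$.* Fix $0<\varepsilon<\min\{1,\rho,\mu-p(y_0)\}$ so small that

$$\varepsilon(\|y_0\|+\varepsilon)+\varepsilon|\varepsilon-\beta|+\varepsilon-\beta+\alpha<0.\tag{8}$$

By (5) and (6) there is $a\in\partial_{\varepsilon^2}p(y_0)$ with $\langle a,y_0\rangle\le-\beta$. Equip $E$ with the equivalent norm $\|d\|_a:=\|d\|+|\langle a,d\rangle|$.

Let $q$ be the lower semicontinuous hull of $p+\delta_{R\cup\{0\}}$; it need not be convex. Then $q\ge p$ on $E$, and $q=p$ on $R\cup\{0\}$. Therefore $\phi:=q-\langle a,\cdot\rangle$ satisfies $\phi(y_0)\le\inf\phi+\varepsilon^2$. Ekeland's principle [5] provides $y\in E$ with

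$$\phi(y)\le\phi(y_0),\qquad\|y-y_0\|_a\le\varepsilon,\qquad\phi(y)\le\phi(b)+\varepsilon\|b-y\|_a\ \text{ for all }b\in E.$$

In particular, $q(y)\le p(y_0)+\varepsilon<\mu$. So $y$ is a limit of points of $R\cup\{0\}$ at which $p<\mu$. These points eventually lie in $B(y_0,\rho)$, and hence in $R_\mu$. Thus $y\in X\cap B(y_0,\rho)\subset X_n$.

Choose $g$ with $\|g\|\le n$ such that $(y,g)$ is admissible, and define the continuous sublinear functional

$$Q(d):=\varepsilon\|d\|_a-\langle a+g,d\rangle .$$

Since $p(y)\le q(y)$, the last Ekeland inequality yields

$$p(y)-p(b)+\langle g,y-b\rangle\le Q(b-y)\quad\text{for all }b\in(R\cup\{0\})\cap C.\tag{9}$$

Moreover $\langle a,y\rangle\le\varepsilon-\beta$, and $\xi\mapsto\xi+\varepsilon|\xi|$ is increasing. By (7),

$$Q(-y)=\varepsilon\|y\|+\varepsilon|\langle a,y\rangle|+\langle a,y\rangle+\langle g,y\rangle$$

is therefore at most the left side of (8). Hence $\kappa:=-Q(-y)>0$.

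*Step 4: Extension to $C$.* Fix $z\in C$ and $g_z\in Tz$. For $s\in(0,1)$ put $u:=(1-s)y+sz$, and let $b=tu$ be given by Lemma 3.1. Both $t$ and $b$ depend on $s$. By the last assertion of that lemma, (9) holds for this $b$. Since $b-y=ts(z-y)+(1-t)(-y)$, we get

$$p(y)-p(b)+\langle g,y-b\rangle\le ts\,Q(z-y)-(1-t)\kappa.\tag{10}$$

On the other hand, $u-b=(1-s)(y-b)+s(z-b)$. Inequality (4), the convexity of $p$, and Lemma 2.1 (i) and (ii) give

$$0\le(1-s)\big[p(y)-p(b)+\langle g,y-b\rangle\big]+s\big[p(z)-p(b)+\langle g_z,z-b\rangle\big].$$

Inserting (10), we arrive at

$$(1-s)(1-t)\kappa\le s\big[(1-s)t\,Q(z-y)+p(z)-p(b)+\langle g_z,z-b\rangle\big].\tag{11}$$

The point $b$ lies in the convex hull of $\{0,y,z\}$, a compact set on which $p$ is bounded below. So the bracket in (11) is bounded above, uniformly in $s$. As $\kappa>0$, it follows that $t\to1$ and $b\to y$ when $s\downarrow0$. The bracket is also nonnegative. Passing to the upper limit and using the lower semicontinuity of $p$, we obtain

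$$0\le Q(z-y)+p(z)-p(y)+\langle g_z,z-y\rangle\quad\text{for all }z\in C,\ g_z\in Tz.\tag{12}$$

*Step 5: Conclusion.* Apply (12) at $y+\lambda(z-y)$, use the convexity of $p$, divide by $\lambda$, and let $\lambda\downarrow0$. This gives

$$0\le Q(z-y)+p(z)-p(y)+r(y,z-y)\quad\text{for all }z\in C.$$

Thus $y$ minimizes $P_y+Q(\cdot-y)$. By the sum rule there is $v\in\partial P_y(y)=Sy$ with $-v\in\partial Q(0)$. Therefore $\langle v,y\rangle=\langle-v,-y\rangle\le Q(-y)<0$. □

**Proof of Theorem 1.4.** (i) By Proposition 2.2, $S$ is a monotone extension of $\partial p+T$. Let $U$ be open and convex with $U\cap C\neq\varnothing$, and let $(x,f)\in U\times E'$ be monotonically related to $\operatorname{gra}S\cap(U\times E')$. We show that $f\in Sx$. This proves maximality, by taking $U=E$, and also type (FPV).

Replacing $p$ by $p(x+\cdot)-\langle f,\cdot\rangle$ and $T$ by $T(x+\cdot)$ turns $S$ into $S(x+\cdot)-f$. We may therefore assume $(x,f)=(0,0)$. Then $\langle v,y\rangle\ge0$ for all $y\in U$ and $v\in Sy$, and Proposition 3.2 shows that $R\cap U=\varnothing$.

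Let $u\in U\cap C$. Since $[0,u]\subset U$, the point $b$ in Lemma 3.1 must be $0$. Hence $0\in C$ and

$$p(u)-p(0)+r(0,u)\ge0 .$$

For arbitrary $z\in C$, apply this to $u=sz$ with small $s>0$. Convexity yields $p(z)-p(0)+r(0,z)\ge0$. By (3), $0\in S0$.

(ii) Let $K$ be closed and convex with $\operatorname{dom}S\cap\operatorname{int}K\ne\varnothing$. By Proposition 2.2 and part (i), applied to $p+\delta_K$, the operator $S+N_K$ is maximal monotone. Furthermore $\operatorname{dom}S$ contains $\operatorname{dom}\partial p$, which is dense in $C$ by [4]. So $\operatorname{dom}S$ meets $\operatorname{int}\operatorname{dom}B$, and Theorem 1.2 applies. □

**Proof of Theorem 1.3.** By (2), radial continuity means that $r(x,y-x)=\sigma_{Tx}(y-x)$ for all $x,y\in C$. Lemma 2.3 with $M=Tx$ gives $S=\partial p+T$. Now apply Theorem 1.4. □

For maximal monotone $T$, the interiority condition of Theorem 1.1 can be replaced by a bound along rays. The values of $T$ may be unbounded here.

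**Corollary 3.3.** *Let $p\in\Gamma(E)$, and let $T$ be maximal monotone with $\operatorname{dom}p\subset\operatorname{dom}T$. Suppose that for each $x\in\operatorname{dom}p$ there is $L_x<\infty$ with*

$$\liminf_{t\downarrow0}\operatorname{dist}\big(0,T(x+t(y-x))\big)<L_x\quad\text{for all }y\in\operatorname{dom}p.$$

*Then both conclusions of Theorem 1.3 hold.*

**Proof.** Fix $x\in C$. The set $M:=\{g\in Tx\mid\|g\|\le L_x\}$ is convex and weak* compact. Given $y\in C$, choose $t_j\downarrow0$ and $g_j\in T(x+t_j(y-x))$ with $\|g_j\|\le L_x$. If $g$ is a weak* cluster point of $(g_j)$, then $(x,g)$ is monotonically related to $\operatorname{gra}T$. Hence $g\in M$, and $\langle g,y-x\rangle=r(x,y-x)$. Apply Lemma 2.3 and Theorem 1.4. □

**Corollary 3.4.** *Let $D\subset E$ be nonempty and convex, and let $T$ be monotone with nonempty, convex, weak\* compact values on $D$. Then the following are equivalent.*

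(a) *$T$ is radially continuous on $D$.*

(b) *$\partial p+T$ is maximal monotone for every $p\in\Gamma(E)$ with $\operatorname{dom}p\subset D$.*

(c) *$N_{[x,y]}+T$ is maximal monotone for all $x,y\in D$.*

**Proof.** Theorem 1.3 gives (a) ⇒ (b), and (b) ⇒ (c) is clear. Assume (c), let $x\ne y$ be points of $D$, and take $p=\delta_{[x,y]}$. Choose $f\in E'$ with $\langle f,y-x\rangle=r(x,y-x)$. By (3) and maximality,

$$f\in Sx=N_{[x,y]}(x)+Tx.$$

Hence $r(x,y-x)\le h(x,y-x)$. The reverse inequality is part of Lemma 2.1 (i). □

## 4. Examples

In the first example Theorem 1.3 applies, while neither Theorem 1.1 nor Yao's theorem on $\partial p+B$ does.

**Example 4.1.** Let $E=\ell^1$ and $p(x):=\sum_n n|x_n|$. For $x\in C=\operatorname{dom}p$ define

$$(Tx)_n:=(nx_n)^{2n-1}+\sum_k\operatorname{sgn}(k-n)\min\{k,n\}\,x_k .$$

Since $nx_n\to0$ and the series has modulus at most $p(x)$, we have $Tx\in\ell^\infty$. The first term is nondecreasing in $x_n$, and the second defines a skew linear map on $C$. So $T$ is monotone. On each segment of $C$ it is bounded and coordinatewise continuous, hence weak* continuous. Thus $\partial p+T$ is maximal monotone.

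Here $\operatorname{dom}\partial p$ consists of the finitely supported sequences and is not closed. For such a sequence $x$, the points $x^{(n)}:=x+\frac2ne_n$ tend to $x$ and satisfy $p(x^{(n)})\le p(x)+2$, while

$$\|Tx^{(n)}\|\ge2^{2n-1}-p(x)-2.$$

So $T$ is unbounded in every ball. Consequently no monotone extension of $T$ has an interior point in its domain.

The next example shows that $\partial p\boxplus T$ cannot be replaced by $\partial p+T$ in Theorem 1.4, even for maximal monotone $T$.

**Example 4.2.** Let $E=\mathbb R^2$, $C=\mathbb R\times\{0\}$, $p=\delta_C$ and $T=\partial\varphi$, where

$$\varphi(x_1,x_2):=\max\Big\{0,\ \sup_{t>0}\Big[(1+t)x_1-\frac{t^2}2-\frac{x_2}t\Big]\Big\}.$$

For $x_1\le0$ we have $\varphi(x_1,0)=0$ and $0\in T(x_1,0)$. For $x_1>0$ we have $\varphi(x_1,0)=x_1+x_1^2/2$ and $(1+x_1,-1/x_1)\in T(x_1,0)$. Hence $C\subset\operatorname{dom}T$.

If $y\in C$ and $g\in Ty$, then $\langle g,y\rangle\ge\varphi(y)\ge y_1$. So $(1,0)\in(\partial p\boxplus T)(0)$. On the other hand, for each $\varepsilon>0$ we have $\varphi(s,s\varepsilon)=0$ for all small $s>0$. Every $g\in T0$ therefore has $g_1\le0$, and $(1,0)\notin\partial p(0)+T0$. Thus $\partial p+T$ is not maximal monotone.

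Finally, the hypotheses on $T$ in Theorem 1.3 cannot be imposed on $\operatorname{dom}\partial p$ in place of $\operatorname{dom}p$.

**Example 4.3.** Let $E=\ell^2$ and $p(x):=\frac12\sum_{n\ge1}4^nx_n^2$. Then $\partial p(x)=\{(4^nx_n)_n\}$ on the subspace $D:=\{x\mid(4^nx_n)_n\in\ell^2\}=\operatorname{dom}\partial p$. With $x_0:=0$, define $T\colon D\to\ell^2$ by

$$(Tx)_n:=2\cdot4^nx_{n+1}-2\cdot4^{n-1}x_{n-1}.$$

This map is linear and skew, so it is monotone and radially continuous on $D$. The numbers $\zeta_\pm:=(1\pm\sqrt5)/4$ have modulus less than $1$ and solve $2\zeta^2=\zeta+\frac12$. Hence $z_n:=\zeta_+^n-\zeta_-^n$ defines a nonzero $z\in\ell^2$, and for all $x\in D$,

$$\langle(\partial p+T)x,z\rangle=\sum_{n\ge1}4^nx_n\big(z_n+\tfrac12z_{n-1}-2z_{n+1}\big)=0 .$$

So $\partial p+T$ is not surjective. It is strongly monotone, and therefore, by Minty's theorem, it is not maximal monotone.

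**Remark 4.4.** The subdifferential in Theorem 1.3 cannot be replaced by an arbitrary maximal monotone operator. In Yang's counterexample [10] the second summand is even a bounded, positive linear operator of rank one.
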